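# Quantum SDP-Solving with a Near-Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The best published quantum solver for a semidefinite program (SDP) with $m$ constraints on $n\times n$ matrices, due to van Apeldoorn and Gilyén, makes $\tilde O((\sqrt m+\sqrt n\gamma)\alpha\gamma^4)$ queries. Here $\gamma=Rr/\varepsilon$ is the scaled inverse precision and $\alpha$ is the normalization of the block-encoded input. We give a solver that makes
$$\tilde O\big(\alpha(\sqrt m+\sqrt n+\gamma)\,\gamma^{2+\delta}\big)$$
queries, for any fixed $\delta>0$. The exponent of $\gamma$ drops to $2+\delta$ on both dimension terms at once, with no assumption on the rank or commutativity of the input. For $m,n\ge\gamma^2$ no term mixing $m$ and $n$, and no additive term, remains.

The main new step is to avoid preparing most of the Gibbs states. We fill their heavy eigenspaces with fermions, which lets us evaluate traces repeatedly at a cost independent of $n$, and we damp the iteration so that these eigenspaces change little. Lower bounds show that the exponent 2 is necessary on both terms.

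## 1 Introduction

### 1.1 Semidefinite programs

We work in the setting of van Apeldoorn and Gilyén [AG19]. The input consists of Hermitian $n\times n$ matrices $C,A_1,\dots,A_m$ of norm at most 1 and a vector $b\in\mathbb R^m$. The primal and dual programs are
$$\mathrm{OPT}=\max\{\operatorname{Tr}(CX): X\succeq0,\ \operatorname{Tr}(A_jX)\le b_j\ \forall j\}=\min\Big\{b^Ty: y\ge0,\ \sum_jy_jA_j\succeq C\Big\}.$$
We assume that $A_1=I$, that $b_1=R$, and that some optimal dual solution has $\|y\|_1\le r$, where $r\ge1$. Let $0<\varepsilon\le R$ and $\gamma=Rr/\varepsilon$.

Given a number $g$, an *SDP-solver* does the following with probability at least $2/3$.

- It distinguishes $\mathrm{OPT}\le g-\varepsilon$ from $\mathrm{OPT}\ge g+\varepsilon$.
- It finds $y\ge0$ with $\sum_jy_jA_j-C\succeq-\varepsilon I$ and $b^Ty\le g+\varepsilon$, or correctly reports $\mathrm{OPT}>g$.
- It describes $X\succeq0$ with $\operatorname{Tr}(A_jX)\le b_j+\varepsilon$ for all $j$ and $\operatorname{Tr}(CX)\ge g-\varepsilon$, or correctly reports $\mathrm{OPT}<g$.

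In [AG19] the matrix $X$ is a multiple of one Gibbs state. Ours is an average of matrices proportional to $\exp(y_0C-\sum_jy_jA_j)$, given by an explicit list of sparse vectors $y$.

### 1.2 Input models and subroutines

In the *quantum operator model* one oracle applies, controlled on $j$, a unitary whose top-left block is $A_j/\alpha$, and likewise for $C$. A second oracle returns $b_j$. Inverse and controlled calls are allowed. The sparse matrix model and the quantum state model reduce to this one, with $\alpha$ equal to the row sparsity and to the normalization $B$ respectively [AG19].

We count only queries. Workspaces may be separable Hilbert spaces. The set of inputs is compact, so they can be truncated to finite dimension with arbitrarily small error.

**Notation.** Fix an integer $h\ge2$, a power of two $\beta\ge2$ and a large constant $c_0$. Put
$$T=\beta^{2h},\qquad \ell=\lceil c_0\ln(mnT\alpha)\rceil,\qquad \eta=\frac1{\ell^4\sqrt T},\qquad \Gamma=\alpha\sqrt T .$$
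The notation $\tilde O$ hides powers of $\ell$ whose exponents depend only on $h$. A quantity is *negligible* if it is $e^{-\Omega(\ell)}$. For large $c_0$, polynomially many negligible errors have a negligible sum.

**Block-encodings.** An operator $M$ has *cost* $K$ if, for a known constant $c$, the operator $M/c$ is a block of a $K$-query circuit up to negligible error. We use products and linear combinations of block-encodings, amplitude and eigenvalue estimation [BHMT02], and the following facts from [GSLW19], where $a\ge1$.

- **(F1)** If $M/a$ has cost $K$ and $\|M\|=O(1)$, then $M$ has cost $\tilde O(aK)$.
- **(F2)** If $M$ is Hermitian and $M/a$ has cost $K$, then $e^{iM}$ can be applied with $\tilde O(aK)$ queries.
- **(F3)** For such $M$, the operator $f(M)$ has cost $\tilde O(aK)$ whenever $\sup|f^{(k)}|\le c^{k+1}(k!)^2$ for all $k\ge0$ and some constant $c$.

Fact (F3) is polynomial eigenvalue transformation combined with Jackson's theorem, which approximates $f(ax)$ on $[-1,1]$ with degree $\tilde O(a)$. We fix two functions satisfying its hypothesis. The even function $\chi:\mathbb R\to[0,1]$ equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. The function $\psi\ge0$ vanishes outside $(-1,1)$, and its integer translates sum to 1.

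### 1.3 Previous work

Brandão and Svore [BS17] gave the first quantum SDP-solver, with a $\sqrt{mn}$ dependence on the dimensions, and proved an $\Omega(\sqrt m+\sqrt n)$ lower bound. Van Apeldoorn et al. [AGGW17] reduced the power of $\gamma$ to 8. The fast quantum OR lemma of Brandão et al. [BKL+19] made the dependence on the dimensions additive. Van Apeldoorn and Gilyén [AG19] then obtained
$$\tilde O\big(\alpha\sqrt m\,\gamma^4+\alpha\sqrt n\,\gamma^5\big),$$
together with a lower bound of $\tilde\Omega(\alpha\sqrt m/\varepsilon)$. Brandão, Dalzell, Gilyén and Vasconcelos [BDGV26], who give a classical sublinear-time solver, still list this as the state of the art. Quantum gradient methods [AHF+25] lower the power of $\gamma$ but depend more heavily on $m$ and $n$.

More is known for zero-sum games, which correspond to diagonal matrices. They can be solved with $\tilde O(\sqrt{m+n}\,\varepsilon^{-5/2})$ queries [BGJST23, GJLW23] or with $\tilde O((m+n)\varepsilon^{-4/3})$ queries [SJLM26]. These algorithms store and reuse classical samples or estimates of both strategies. That is not directly possible when the eigenbasis of one strategy is unknown and changing.

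### 1.4 Our results

**Theorem 1.** *For every fixed $\delta>0$ there is an SDP-solver in the quantum operator model that makes*
$$\tilde O\big(\alpha(\sqrt m+\sqrt n+\gamma)\gamma^{2+\delta}\big)$$
*queries. Its outputs involve only $\tilde O(\gamma^{2+\delta})$ of the constraint matrices.*

| | $\sqrt m$ term | $\sqrt n$ term | Further term |
|---|---|---|---|
| [AG19] | $\alpha\sqrt m\gamma^4$ | $\alpha\sqrt n\gamma^5$ | none |
| Theorem 1 | $\alpha\sqrt m\gamma^{2+\delta}$ | $\alpha\sqrt n\gamma^{2+\delta}$ | $\alpha\gamma^{3+\delta}$ |
| Lower bound (Theorem 11) | $\alpha\sqrt m\gamma^2$ | $\alpha\sqrt n\gamma^2$ | none |

For $\delta\le1$ the bound is at most that of [AG19] for all $m,n,\gamma$, up to logarithmic factors. By Theorem 11 it is optimal up to a factor $\tilde O(\gamma^\delta)$ when $n\ge m\ge\gamma^2$. The same holds for all $n\ge\gamma^2$ and $m\ge\gamma^{2+3\delta}$ among solvers with outputs as sparse as ours.

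Theorem 1 concerns queries only. Unlike [AG19], we do not bound the number of other gates. The lower bounds concern finding solutions, not only the optimal value.

The proof has four parts.

- **A damped iteration (Section 2).** Both sides use multiplicative weights with sampling, as in [GK95]. Constraints enter through a nested form of Clarkson's reweighting [Cla95]. Averaging with earlier iterates, in the spirit of anchoring [Hal67], bounds the total squared movement of the Gibbs matrices.
- **Filled subspaces (Sections 3.1 and 3.2).** A filled antisymmetric state is an eigenvector of every one-particle operator on its subspace, and the eigenvalue is the trace. This identity underlies the determinant algorithm of [AS25]. We show how to fill an unknown subspace and reuse it across iterations. Heavy/light splitting and trees of differences are familiar from classical trace estimation [MMMW21, WZZ22].
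- **Unmeasured weights (Section 3.3).** Constraint weights are kept in quantum registers and translated together. As in [ACGN23], random signs make the joint translation cheap.
- **A search with two kinds of access (Section 3.4).** We design it through the state-conversion adversary bound [LMRSS11, BY23].

## 2 The SDP-solving framework

### 2.1 Reduction to feasibility

In the *feasibility problem* we have $A_1=I$, $b_1=1$, $|b_j|\le2$ and an accuracy $\zeta$. We must output one of the following:

- **(P)** $X\succeq0$ with $\operatorname{Tr}(A_jX)\le b_j+\zeta$ for all $j$;
- **(D)** $y\ge0$ with $\sum_jy_jA_j\succeq0$ and $b^Ty<0$.

**Lemma 2.** *SDP-solving reduces to two feasibility problems with $m+1$ constraints and $\zeta=1/(5\gamma)$.*

*Proof.* Since $|\mathrm{OPT}|\le R$, we may assume $|g|\le R$. Primal feasibility gives $b_j\ge-R$. We may replace any $b_j>R$ by $R$, because dual weight on such a constraint can be moved to $A_1$. Dividing $X$ and $b$ by $R$ gives the required form. In the original units the accuracy is $\varepsilon/(5r)$.

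First add the constraint $\operatorname{Tr}(-CX)\le-g$. Then (P) gives the primal output, and (D) proves $\mathrm{OPT}<g$.

Next use $\operatorname{Tr}(-CX)\le-g-\varepsilon/2$ instead. In case (P), pairing $X$ with the optimal dual solution gives
$$g+\varepsilon/2-\varepsilon/5\le\operatorname{Tr}(CX)\le\mathrm{OPT}+\varepsilon/5,$$
so $\mathrm{OPT}>g$. In case (D), the weight $y_0$ on the added constraint is positive, because the original primal is feasible. Then $y/y_0$ is dual feasible with value below $g+\varepsilon/2$. Either outcome also answers the decision question. ∎

### 2.2 Damped multiplicative weights

Define
$$\rho(y)=\tfrac1n\exp\Big(-\sum_jy_jA_j\Big),\qquad \rho_t=\rho(y_t),\qquad G_t(j)=\operatorname{Tr}(A_j\rho_t)-b_j .$$
These matrices are not normalized. For a set $I$ of steps let $G_I=\eta\sum_{t\in I}G_t$. For $t\ge1$ let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put
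$$t^-=t-2^{\nu(t)},\qquad \mu_t=\|\sqrt{\rho_t}-\sqrt{\rho_{t^-}}\|_F^2 .$$

The algorithm maintains *watchers*. A watcher $c$ has a constraint index $j(c)$ and a log-weight $\theta_c$. Several watchers may share an index.

**Algorithm 1.** Set $y_0=0$. For $t=0,\dots,T-1$:

1. Admit a subset of $[m]$. For each admitted $j$, create a watcher with $j(c)=j$ and $e^{\theta_c}=E_c/(mT)$, where $E_c$ is a new exponential random variable of mean 1.
2. Each watcher fires $f_c$ times. The $f_c$ are independent Poisson variables with means $e^{\theta_c+\xi_c}$, where $|\xi_c|\le\eta\ell$ is any perturbation determined by the past. Set $y'=y_t+\eta\sum_cf_ce_{j(c)}$.
3. Add $\eta G_t(j(c))$ to each $\theta_c$.
4. With $\nu=\nu(t+1)$, set $y_{t+1}=\frac1{\nu+2}\big(y'+\sum_{i=0}^{\nu}y_{t+1-2^i}\big)$.
5. If $b^Ty_{t+1}<-\ell$, output $y_{t+1}+\ell e_1$ and stop.

If the loop finishes, output $X=\frac1T\sum_{t<T}\rho_t$.

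**Lemma 3.** *For any admission rule, with probability $1-O(\ell^{-2})$ the following hold throughout the run.*

*(a) $\operatorname{Tr}\rho_t\le\ell^2$ and $\sum_t\mu_t\le\ell^2$, and each step has at most $10\ell^2$ firings.*

*(b) If $j$ is admitted at the first step of an interval $I$, then $G_I(j)\le\ell$.*

*(c) A vector output in step 5 satisfies (D).*

*Proof.* Let $\Phi(y)=\operatorname{Tr}\rho(y)+b^Ty$, so that $\nabla\Phi(y_t)=-G_t$. For $\rho=\rho(y)$ and $\sigma=\rho(z)$,
$$\Phi(z)-\Phi(y)-\nabla\Phi(y)^T(z-y)=\operatorname{Tr}(\rho\ln\rho-\rho\ln\sigma-\rho+\sigma)\ge\|\sqrt\rho-\sqrt\sigma\|_F^2. \tag{1}$$
To see the inequality, expand in the two eigenbases and use $p\ln(p/q)\ge2p-2\sqrt{pq}$.

Apply (1) with $y=y_{t+1}$ and with $z$ each of the points averaged in step 4. The gradient terms cancel, so
$$(\nu+2)\Phi(y_{t+1})+\mu_{t+1}\le\Phi(y')+\sum_{i=0}^\nu\Phi(y_{t+1-2^i}). \tag{2}$$
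With $q=\log_2T$, define the potential
$$\mathcal E_t=\sum_ce^{\theta_c}+\Phi(y_t)+\sum_{i=0}^q\Phi\big(y_{2^i\lfloor t/2^i\rfloor}\big),\qquad \mathcal E_0=q+2 .$$

Except with negligible probability, every $E_c$ lies in $[e^{-\ell/3},\ell]$. Admissions then add at most $\ell$ to the potential in total. Stop the process if $\sum_ce^{\theta_c}+\operatorname{Tr}\rho_t$ exceeds $\ell^2$. Until then $|G_t(j)|\le2\ell^2$, and a step has more than $10\ell^2$ firings with negligible probability.

The Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\Phi(y')-\Phi(y_t)\le-\eta\sum_cf_cG_t(j(c))+O(\eta^2\ell^6).$$
Step 3 increases $\sum_ce^{\theta_c}$ by at most $\eta\sum_c\mathbb E[f_c]G_t(j(c))+O(\eta^2\ell^6)$, where the expectation is conditional on the past. Together with (2), and leaving out admissions,
$$\mathcal E_{t+1}-\mathcal E_t+\mu_{t+1}\le\eta\sum_c(\mathbb E[f_c]-f_c)\,G_t(j(c))+O(\eta^2\ell^6).$$
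The last terms sum to $O(\ell^{-2})$. The first terms are martingale differences of total variance $O(\eta^2T\ell^6)=O(\ell^{-2})$. By Kolmogorov's inequality, with probability $1-O(\ell^{-2})$ we always have
$$\mathcal E_t+\sum_{u\le t}\mu_u\le q+\ell+4 .$$

By step 5, every iterate, including the last, has $b^Ty_t\ge-\ell-2$. Hence
$$\sum_ce^{\theta_c}+\operatorname{Tr}\rho_t+\sum_{u\le t}\mu_u\le q+\ell+4+(q+2)(\ell+2)<\ell^2 .$$
So the process is never stopped, and (a) holds.

For (b), $G_I(j)$ is the increase of the new watcher's log-weight. It is at most $\ln(\ell^2mT)+\ell/3\le\ell$.

For (c), the trace bound gives $\sum_j(y_{t+1})_jA_j\succeq-\ln(n\ell^2)I\succeq-\ell I$. Adding $\ell e_1$ makes the matrix positive semidefinite and keeps $b^Ty<0$. ∎

### 2.3 Choosing the constraints to admit

For $0\le i\le h$, partition the steps into consecutive *level-$i$ intervals* of length $N_i=\beta^i\sqrt T$. An interval of level $i\ge1$ has $\beta$ children of level $i-1$. Put
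$$\tau_0=1,\qquad \tau_i=\tau_{i-1}\ln(3m)+\beta(\ell+2),\qquad k_i=\beta^{2i-1}\ell^2 .$$

**Admission rule.** Suppose a child of a level-$i$ interval is about to start. Let $J$ be the union of its $a$ earlier siblings, and let
$$p_j=\frac1m\exp\frac{G_J(j)-a(\ell+2)}{\tau_{i-1}} .$$
Draw independent uniform $U_j\in(0,1)$. Admit any set containing $\{j:U_j\le k_ip_j\}$. If several levels act at the same step, admit the union of their sets.

**Lemma 4.** *Except with negligible probability, as long as the conclusions of Lemma 3 hold, we have $\sum_jp_j\le3$ at every admission and $G_I(j)\le\tau_i$ for every $j$ and every completed level-$i$ interval $I$. In particular, a matrix output at the end satisfies (P) with $\zeta=O(\ell^{h+4}\beta^{1-h})$.*

*Proof.* We first recall a standard net bound (compare [LRS15]). For $L\ge1$, the vectors $(\operatorname{Tr}A_jX)_j$ with $X\succeq0$ and $\operatorname{Tr}X\le L$ have a 1-net in the maximum norm of size $\exp(O(L^2\ln(2m)\ln(2n)))$.

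To prove it, extend $X/L$ to a density matrix $\sigma$ of dimension $n+1$, pad the $A_j$ with zeros, and start from the maximally mixed state $\omega$. While some $A=\pm A_j$ has $\operatorname{Tr}A(\sigma-\omega)>1/L$, add $A/(2L)$ to $\ln\omega$ and renormalize. By Golden–Thompson, each update lowers the relative entropy $D(\sigma\|\omega)$ by at least $1/(4L^2)$. So the final $\omega$ is described by at most $4L^2\ln(n+1)$ signed indices, which proves the bound.

Now induct on $i$. At level 0 we have $G_I(j)\le\eta\sqrt T(\ell^2+2)\le1$.

For a child $I'$ of level $i-1$, the matrix $\eta\sum_{t\in I'}\rho_t$ has trace at most $\beta^{i-1}$. So $G_{I'}$ is within 1 of a point $\hat G$ in a net that depends only on the input and has size at most $e^{k_i/(2\beta)}$.

A fixed set of $p$-weight above $1/\beta$ contains no index with $U_j\le k_ip_j$ with probability at most $e^{-k_i/\beta}$. Take a union bound over the sets $\{j:\hat G(j)>\ell+1\}$. By Lemma 3(b), the set belonging to the actual $G_{I'}$ contains no admitted index. Its weight is therefore at most $1/\beta$, and so is the weight of its subset $\{j:G_{I'}(j)>\ell+2\}$.

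When $I'$ is added to $J$, the weights in this subset grow by a factor at most $e$, by induction. No other weight grows. Thus $\sum_jp_j\le1+(e-1)<3$ throughout. After all $\beta$ children, $p_j\le3$ says that $G_I(j)\le\tau_i$.

Finally, $\operatorname{Tr}(A_jX)-b_j\le\tau_h/(\eta T)$ and $\tau_h=O(\beta\ell^h)$. ∎

## 3 The quantum implementation

### 3.1 Trace encodings from filled subspaces

A *trace encoding* of a Hermitian matrix $X$, with weight $\omega$ and cost $K$, consists of a unit vector $\Psi\in\mathcal H$ and two operators $V,W:\mathcal H\to\mathbb C^n\otimes\mathcal H'$. Up to negligible error, $V$ and $W$ are blocks of $K$-query circuits. For every Hermitian $A$, the operator $V^\dagger(A\otimes I)W$ must be Hermitian and satisfy
$$\omega\,V^\dagger(A\otimes I)W\,\Psi=\operatorname{Tr}(AX)\,\Psi. \tag{3}$$
In particular $|\operatorname{Tr}(A_jX)|\le\omega$. The encoding is *fresh* if $\mathcal H=\mathbb C$, so that no state is needed, and *stored* otherwise.

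Encodings on a common $\Psi$ can be added by taking $V=\bigoplus_p\sqrt{\omega_p/\omega}\,V_p$, and likewise for $W$. The weights add, and the cost is the largest of the costs. We always take $\Psi$ to be the tensor product of all stored states in use.

A *slot* is a register $\mathbb C^n\oplus\mathbb C|\bot\rangle$. We write $Z^{(i)}$ for $Z\oplus0$ acting on slot $i$.

**Lemma 5 (Filling a subspace).** *Let $0\preceq Q\preceq I$ have cost $K$ and rank at most $d$, where $1\le d\le2n$. Let $P$ project onto its eigenvalue-1 space. With $\tilde O(K\sqrt{nd})$ queries we can prepare, up to negligible error, a state $\Psi$ of $d'=\tilde O(d)$ slots and an auxiliary register such that*
$$\sum_{i=1}^{d'}Z^{(i)}\Psi=\operatorname{Tr}(Z)\,\Psi\qquad\text{whenever }Z=PZP .$$

*Proof.* The auxiliary register holds $n$ fermionic modes, initially empty, with creation operators $c_a^\dagger$. On this register and one slot, define
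$$\Theta=\frac1{\sqrt n}\sum_aQ|a\rangle\langle\bot|\otimes c_a^\dagger .$$
This is $Q$ times a known contraction, so it has cost $K$. A *round of type $k$* takes a new slot in state $|\bot\rangle$ and evolves under $\Theta+\Theta^\dagger$ for a uniformly random time in $[0,\sqrt{2n/k}]$. A *sweep* performs $8k\ell$ rounds of type $k$ for every power of two $k\le d$. We perform $\lceil\log_2d\rceil+1$ sweeps. By (F2), the numbers of queries and slots are as claimed.

For the analysis, change the slot basis to an eigenbasis of $Q$ and apply the conjugate change to the modes. Then $\Theta=n^{-1/2}\sum_aq_a|a\rangle\langle\bot|\otimes c_a^\dagger$. After tracing out the slots, the set $S$ of occupied modes follows a Markov chain. Put $M=\sum_{a\notin S}q_a^2$. A round of duration $t$ adds a mode with probability $\sin^2(t\sqrt{M/n})$, and chooses $a\notin S$ with conditional probability $q_a^2/M$.

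Fix $a$ with $q_a=1$. While $a$ is empty we have $1\le M\le d$. If it stays empty to the end, there is a sweep in which $M$ falls by a factor at most 2. Let $k$ be the power of two with $k\le M<2k$ at the start of that sweep. While $M\ge k/2$, a round of type $k$ adds some mode with probability at least $1/4$, and so adds $a$ with probability at least $1/(8k)$. Hence each sweep has probability at most $e^{-\ell}$ of being such a sweep and leaving $a$ empty. All modes with $q_a=1$ are therefore filled, except with negligible probability.

For $Z=PZP$, let $\hat Z=\sum_{a,b}Z_{ab}c_b^\dagger c_a$. In the round that uses slot $i$,
$$[Z^{(i)},\Theta]=\frac1{\sqrt n}\sum_{a,b}Z_{ab}|a\rangle\langle\bot|\otimes c_b^\dagger=[\hat Z,\Theta].$$
The same holds for $Z^\dagger$. So $\sum_iZ^{(i)}-\hat Z$ commutes with every round. It annihilates the initial state, and hence the final state.

Let $\Psi$ be the normalized projection of the final state onto the subspace where all modes with $q_a=1$ are filled. This projection commutes with $\sum_iZ^{(i)}$ and with $\hat Z$, and $\hat Z=\operatorname{Tr}Z$ on its range. ∎

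Once the random times are fixed, $\Psi$ is a fixed function of the input.

**Lemma 6.** *In the setting of Lemma 5, let $M_1=M_1P$ and $M_2=PM_2$ have norm $O(1)$ and cost $K$. The Hermitian part of $M_1M_2$ has*

- *a fresh encoding of weight $O(d)$ and cost $\tilde O(K\sqrt{n/d})$;*
- *a stored encoding on $\Psi$ of weight $\tilde O(d)$ and cost $O(K)$.*

*Proof.* We have $\operatorname{Tr}(AM_1M_2)=\operatorname{Tr}(M_2AM_1)$.

For the fresh encoding take
$$W_0=d^{-1/2}\sum_aM_1|a\rangle\otimes|a\rangle,\qquad V_0=d^{-1/2}\sum_aM_2^\dagger|a\rangle\otimes|a\rangle .$$
These have norm $O(1)$, and (F1) gives their cost.

For the stored encoding, let $W_0$ choose a slot in uniform superposition, move it to the output register and apply $M_1$. Define $V_0$ in the same way with $M_2^\dagger$. Then $V_0^\dagger(A\otimes I)W_0=\frac1{d'}\sum_i(M_2AM_1)^{(i)}$. Lemma 5 applies to this operator and to its adjoint.

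In both cases, take $V$ and $W$ to be suitable constant multiples of $V_0\oplus W_0$ and $W_0\oplus V_0$. ∎

### 3.2 Encoding all the Gibbs matrices

The next lemma is where the damping is used.

**Lemma 7.** *Let $I$ be an interval of any level, of length $N$, and assume Lemma 3(a). For each $t\in I$, as soon as $y_t$ is known, we can produce $O(\ell^2)$ trace encodings of matrices whose sum is within $1/T$ of $\rho_t$ in trace norm. Except with negligible probability:*

- *each encoding has weight $\tilde O(1)$;*
- *the stored encodings have cost $\tilde O(\Gamma)$;*
- *the fresh encodings have at most $\log_2n+2$ different costs, and their weights and costs over all of $I$ satisfy $\sum_p\omega_pK_p=\tilde O(\alpha\sqrt n\,T)$;*
- *producing all the encodings, including their states, takes $\tilde O(\alpha\sqrt n\,N)$ queries.*

*Proof.* By induction from step 4, Lemma 3(a) gives $\|y_t\|_1\le\sqrt T$ and
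$$\|y_u-y_{u^-}\|_1\le10\ell^2\eta\,(u-u^-). \tag{4}$$

*Spectral bands.* For each integer $s$ with $|s|\le\ell$, put
$$\Lambda_t=e^s\rho_t\,\psi(\ln\rho_t+s),\qquad F_t=\chi(\ln\rho_t+s).$$
We suppress $s$ from the notation. Both matrices have norm $O(1)$ and, by (F3), cost $\tilde O(\Gamma)$. They satisfy $F_t\Lambda_t=\Lambda_t$. The sum $\sum_se^{-s}\Lambda_t$ is within $ne^{-\ell}\le1/T$ of $\rho_t$ in trace norm.

*Differences.* Let $t_0$ be the first step of $I$. The *chain* of $t\in I$ is $t,t^-,(t^-)^-,\dots,t_0$, and has at most $\ell$ elements. Put $\Delta_{t_0}=F_{t_0}$ and $\Delta_u=F_u-F_{u^-}$ for $u\ne t_0$. Then $F_t$ is the sum of the $\Delta_u$ over the chain of $t$.

Let $n_u$ be the number of chains containing $u$. Within this proof, redefine $\mu_{t_0}=\operatorname{Tr}\rho_{t_0}$. Then $\sum_un_u\le\ell N$ and $\sum_u\mu_u\le2\ell^2$, so
$$\sum_{u\in I}\sqrt{n_u\mu_u}=\tilde O(\sqrt N). \tag{5}$$
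The function $x\mapsto\chi(2\ln x+s)$, extended by 0 at 0, is $O(e^{s/2})$-Lipschitz. Scalar Lipschitz bounds carry over to Hermitian matrices in Frobenius norm. Hence $\|\Delta_u\|_F^2=O(e^s\mu_u)$.

*Keeping only the large differences.* Define
$$D_u=\Delta_u\big(I-\chi(8\ell\Delta_u)\big),\qquad Q_u=I-\chi(16\ell\Delta_u),\qquad Q_u^+=I-\chi(32\ell\Delta_u).$$
Then $D_uQ_u=D_u$, and $Q_u^+$ is the identity on the range of $Q_u$. Also $\operatorname{rank}Q_u^+\le(32\ell)^2\|\Delta_u\|_F^2$.

Let $E_t$ be the sum of $\Delta_u-D_u$ over the chain of $t$. Each term has norm at most $1/(4\ell)$, so $\|E_t\|\le1/4$. The identity $F_t\Lambda_t=\Lambda_t$ rearranges to
$$\Lambda_t=\sum_{u\text{ in the chain of }t}\big[(I-E_t)^{-1}D_u\big]\,\big[Q_u\Lambda_t\big]. \tag{6}$$
All these matrices have cost $\tilde O(\Gamma)$. For the inverse, apply (F3) to $\chi(4x)/(1-x)$.

*Rank bounds.* The Fourier representation of $\chi$ gives $\|\chi(H)-\chi(H')\|=O(\|H-H'\|)$. If $u\ne t_0$ and $u-u^-\le\sqrt T$, then (4) gives $\|\Delta_u\|=O(\ell^{-2})$, and so $D_u=0$. At most $N/\sqrt T$ values of $u$ remain.

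For each of these, estimate $\|\Delta_u\|_F$ to within $1/(32\ell)$ by amplitude estimation on a maximally entangled state. This takes $\tilde O(\Gamma\sqrt n\,N/\sqrt T)=\tilde O(\alpha\sqrt n\,N)$ queries in total. If the estimate is at most $1/(16\ell)$, then $D_u=0$. Otherwise it is correct within a factor 2, and we obtain a power of two $d_u\le2n$ with
$$\operatorname{rank}Q_u^+\le d_u=\tilde O(e^s\mu_u).$$

*Choosing the encodings.* Apply Lemma 6 with $Q=Q_u^+$ to each remaining term of (6), multiplied by $e^{-s}$. Taking Hermitian parts does not change the sum. The weight is $\tilde O(e^{-s}d_u)=\tilde O(\mu_u)=\tilde O(1)$.

If $e^s\le n_uN/T$, use the stored encoding, with one state for all $n_u$ values of $t$. Preparing that state takes
$$\tilde O\big(\Gamma\sqrt{nd_u}\big)=\tilde O\big(\Gamma\sqrt{N/T}\sqrt{n\,n_u\mu_u}\big)$$
queries. Otherwise use the fresh encoding, whose cost depends only on $d_u$. Its $n_u$ occurrences contribute
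$$\tilde O\big(n_ue^{-s}\,\Gamma\sqrt{nd_u}\big)=\tilde O\big(\Gamma\sqrt{T/N}\sqrt{n\,n_u\mu_u}\big)$$
to $\sum_p\omega_pK_p$. Summing over $s$ and $u$ with (5) gives both bounds. ∎

### 3.3 Running the watchers

We never compute the numbers $\theta_c$. The algorithm needs only the firings.

**Lemma 8.** *If $\tilde O(T)$ watchers are created, then Algorithm 1, apart from choosing the admitted sets, can be run with $\tilde O(\alpha\sqrt n\,T+\alpha T^{3/2})$ queries and negligible error, as long as Lemma 3(a) holds.*

*Proof.* For integers $k\ge1$ let
$$\varphi_k(\theta)=\sqrt{e^{k\theta-e^\theta}/(k-1)!}\,.$$
Give each new watcher a register $L^2(\mathbb R)$ in the state $\varphi_1(\theta+\ln(mT))$. Its position has the distribution required in step 1. Implement step 2 by the measurement with Kraus operators $\sqrt{e^{f\theta-e^\theta}/f!}$ for $f=0,1,\dots$, and step 3 by translations.

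These measurements are diagonal in position, and the translations depend only on the input and the classical record. So the record has the same distribution as if each position had been measured at creation.

Conditioned on the record, the registers are in a product state. Multiplying by the Kraus operators shows that a watcher which has fired $k-1$ times in total is in a translate of $\varphi_k$. Its momentum $\pi_c$ has characteristic function
$$\int\varphi_k(\theta+x/2)\,\varphi_k(\theta-x/2)\,d\theta=\cosh(x/2)^{-k}.$$
Thus $\pi_c$ is distributed as a sum of $k$ independent copies of one symmetric variable with exponential tails. Over all watchers there are $\tilde O(T)$ such summands.

Except with negligible probability, each summand has magnitude at most $\ell$. Condition on the magnitudes and apply the matrix Rademacher bound [Tro12], which says that independent uniform signs satisfy $\Pr[\|\sum_i\pm B_i\|>x]\le2n\exp(-x^2/(2\sum_i\|B_i\|^2))$. Except with negligible probability,
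$$\|\pi\|_1=\tilde O(T),\qquad \|A_\pi\|=\tilde O(1),\qquad\text{where }A_\pi=\eta\sum_c\pi_cA_{j(c)} .$$
For such $\pi$, (F1) gives a block-encoding of $A_\pi$, controlled on $\pi$, with normalization $\tilde O(1)$ and $\tilde O(\Gamma)$ queries.

Let $X$ have a trace encoding of weight $\omega$ and cost $K$. By (3), evolving for unit time under $\omega V^\dagger(A_\pi\otimes I)W$ leaves $\Psi$ unchanged and applies the phase $e^{-i\operatorname{Tr}(A_\pi X)}$. This translates every $\theta_c$ by $\eta\operatorname{Tr}(A_{j(c)}X)$. By (F2) it takes $\tilde O((1+\omega)(\Gamma+K))$ queries. The translations by $-\eta b_{j(c)}$ need one query per watcher in total.

Now apply Lemma 7 to $I=[0,T)$. At each step, apply the sum of the stored encodings, for $\tilde O(\Gamma)$ queries. Keep the fresh encodings in queues, one for each cost. When a queue has weight at least 1, apply its sum and empty it. The total number of queries is $\tilde O(T\Gamma+\alpha\sqrt n\,T)$.

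The queues and the truncation in Lemma 7 displace each position from its ideal value by at most $\eta(2\log_2n+5)\le\eta\ell$. This is the perturbation $\xi_c$ allowed in step 2. ∎

### 3.4 Searching with stored and fresh encodings

The admission rule requires a search over all $m$ constraints. Each score has a stored part and a fresh part. We need a search that does not pay a factor $\sqrt m$ on the fresh part.

Combine all input oracles, their inverses and the identity into one Hermitian unitary $O$. We consider functions of two inputs from a set $\mathcal X$. Unprimed objects belong to the first input and primed objects to the second. Such a function has *price* at most $\mathcal P$ if it equals
$$\langle\mathbf a|(O-O')\otimes I|\mathbf b'\rangle+\langle\mathbf e|\mathbf g'\rangle,$$
where $\sup\|\mathbf a\|\sup\|\mathbf b\|\le\mathcal P$ and $\sup\|\mathbf e\|\sup\|\mathbf g\|$ is negligible.

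Prices are subadditive under sums and integrals, by taking direct sums. If the $W_j$ are blocks of $K$-query circuits, then replacing one query at a time shows that
$$\sum_j\langle\mathbf a_j|(W_j-W_j')\otimes I|\mathbf b_j'\rangle\quad\text{has price at most}\quad K\,\sup\Big(\sum_j\|\mathbf a_j\|^2\Big)^{1/2}\sup\Big(\sum_j\|\mathbf b_j\|^2\Big)^{1/2}. \tag{7}$$

The next lemma is the known upper bound for state conversion [LMRSS11, BY23]. Appendix A proves this version.

**Lemma 9.** *Let $\xi$ and $\phi$ be unit vectors depending on the input. If $\langle\xi|\xi'\rangle-\langle\phi|\phi'\rangle$ has price $\mathcal P$, then $O(1+\mathcal P)$ queries transform $\xi$ into a state within $0.01$ of $\phi$, for every input in $\mathcal X$.*

**Lemma 10 (Search).** *Let $k,L\ge1$. Suppose $X$ has a stored encoding of weight at most $L$ and cost $K$, and we hold its state $\Psi$, which is a fixed function of the input. Suppose the matrices $X_p$ have fresh encodings with $\sum_p\omega_p\le L$ and $\sum_p\omega_pK_p\le S$. For known reals $a_j$ and known $|a_0|\le L$, put*
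$$x_j=\operatorname{Tr}(A_jX)+a_0b_j+a_j,\qquad z_j=\sum_p\operatorname{Tr}(A_jX_p).$$
*Assume $\sum_j\operatorname{sech}^2(x_j+z_j)\le k$. With*
$$\tilde O\big(\sqrt m\,L(K+\alpha\sqrt k)+(L+\sqrt k)S\big)$$
*queries we can output at most $40k$ indices, so that each $j$ with $|x_j+z_j|\le1$ is included with probability at least $1/5$.*

*Proof.* If $k\ge m$, output all indices. So assume $k<m$.

*Step 1: the initial state.* Running the circuits of $V_p$ and $W_p$ under the control of a qubit in state $|+\rangle$ prepares a Hadamard-test state. On it, a contraction built from $A_j$ has expectation $\operatorname{Tr}(A_jX_p)/\omega_p$.

Make $\lceil L^2\ell\rceil$ independent draws, choosing $p$ with probability $\omega_p/L$ and nothing with the remaining probability. Prepare the corresponding states. The expected number of queries is $\tilde O(LS)$, and we abort if it exceeds 100 times this bound. Let $\xi$ be the tensor product of these states and $\Psi$.

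By Hoeffding's inequality, $L$ times the average of the test observables lies within $1/6$ of $z_j$, except with negligible probability. Eigenvalue estimation therefore gives a circuit $\mathcal U_j$, with $\tilde O(\alpha L)$ queries, that on $\xi$ writes down $z_j$ to within $1/3$ with negligible error.

Fix all classical choices. Let $\mathcal X$ be the set of inputs for which this last property and the hypotheses of the lemma hold.

*Step 2: the target state.* Let $\mathcal R$ be the real Sobolev space with $\|f\|^2=\frac14\int(f^2+2\dot f^2+\ddot f^2)$. Its reproducing kernel is $\kappa(u)=(1+|u|)e^{-|u|}$. That is, the unit vectors $\kappa_x=\kappa(\cdot-x)$ satisfy $\langle f,\kappa_x\rangle=f(x)$. The space $\mathcal R\otimes\mathcal R$ consists of functions whose derivatives of order at most two in each variable are square integrable.

Put $\lambda=\sqrt{k/m}$ and $w_j=\operatorname{sech}(x_j+z_j)$. Define
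$$\mathbf f_j=\lambda\kappa_{x_j}\oplus w_j\,\kappa_{x_j}\otimes\kappa_{z_j},\qquad \mathbf f=\bigoplus_j\mathbf f_j,\qquad \|\mathbf f\|^2\le2k .$$
Let $|\mathbf f\rangle=e^{-\|\mathbf f\|^2/2}\bigoplus_{i\ge0}\mathbf f^{\otimes i}/\sqrt{i!}$ be the associated coherent state. Then $\langle\mathbf f|\mathbf f'\rangle=e^{-\|\mathbf f-\mathbf f'\|^2/2}$.

The target is $\phi=\xi\otimes|\mathbf f\rangle$. Measuring the index registers of $|\mathbf f\rangle$ returns $j$ a Poisson number of times, with mean $\lambda^2+w_j^2$. If $|x_j+z_j|\le1$, then $j$ appears with probability above $1/3$. More than $40k$ indices appear with probability at most $1/20$, and in that case we output nothing. After the errors of Step 1 and Lemma 9, the probability of including $j$ is still above $1/5$.

It remains to bound the price of
$$\langle\xi|\xi'\rangle-\langle\phi|\phi'\rangle=\int_0^1\sum_j\tfrac12\|\mathbf f_j-\mathbf f_j'\|^2\,\mathcal G_t\,dt,\qquad \mathcal G_t=\langle\xi|\xi'\rangle\langle\sqrt t\,\mathbf f|\sqrt t\,\mathbf f'\rangle. \tag{8}$$

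*Step 3: splitting the distance.* Drop the index $j$, and write $u=x-x'$ and $v=z-z'$. Direct expansion gives
$$\langle\mathbf f,\mathbf f-\mathbf f'\rangle=\lambda^2(1-\kappa(u))+w^2-ww'\kappa(u)\kappa(v)=u\,c_1+v\,c_2+w^2\chi(u)(1-\chi(v)),$$
where, with $\varrho=(w/w'-1)/(u+v)$,
$$c_1=\lambda^2\frac{1-\kappa(u)}u+w^2\frac{1-\chi(u)}u+ww'\Big[\varrho\,\chi(u)\chi(v)+\frac{\chi(u)-\kappa(u)}u\kappa(v)\Big],$$
$$c_2=ww'\Big[\varrho\,\chi(u)\chi(v)+\chi(u)\frac{\chi(v)-\kappa(v)}v\Big].$$

The one-variable quotients belong to $\mathcal R$, since $\kappa(u)=1-u^2/2+|u|^3/3-\cdots$ near 0. Moreover,
$$w/w'-1=\cosh(u+v)-1-\tanh(x+z)\sinh(u+v).$$
So $\varrho$ has bounded derivatives of every fixed order on $|u|,|v|\le2$. Both square brackets therefore have norm $O(1)$ in $\mathcal R\otimes\mathcal R$, as functions of either $(x,z)$ or $(x',z')$, uniformly in the other pair. The function $\operatorname{sech}(x+z)(1-\chi(u))/u$ of $(x,z)$ also has norm $O(1)$.

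By the reproducing property, $c_1$ is the inner product of $\mathbf f'$ with a vector that depends only on $(x,z)$ and has norm $O(\lambda+w^2/\lambda+w)$. It is also the inner product of $\mathbf f$ with a vector that depends only on $(x',z')$ and has norm $O(1)$. For $c_2$ the corresponding norms are $O(w)$ and $O(w')$.

Let $\bar c_i$ be half the difference between $c_i$ and its value with the two inputs exchanged. Averaging the expansion over that exchange, and restoring $j$, gives
$$\tfrac12\|\mathbf f_j-\mathbf f_j'\|^2=u_j\bar c_{1j}+v_j\bar c_{2j}+\tfrac12\big(w_j^2+w_j'^2\big)\chi(u_j)(1-\chi(v_j)). \tag{9}$$
Each $\bar c_{ij}$ is antisymmetric, so it vanishes on equal inputs. It can therefore be written as
$$\bar c_{ij}=\langle M_{ij},\mathbf f_j'\rangle=\langle M_{ij},\mathbf f_j'-\mathbf f_j\rangle,$$
where $M_{ij}$ depends only on the first input. We have $\|M_{1j}\|=O(1+w_j/\lambda)$ and $\|M_{2j}\|=O(w_j)$. Thus
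$$\sum_j\|M_{1j}\|^2=O(m),\qquad \sum_j\|M_{2j}\|^2=O(k). \tag{10}$$

*Step 4: the first two terms of (9).* Consider any one of our trace encodings, of a matrix $Y$, with weight $\omega$ and cost $K_Y$. Apply (3) to the bra for the first input and to the ket for the second. Omitting identity factors,
$$\langle\xi|\xi'\rangle\big(\operatorname{Tr}A_jY-\operatorname{Tr}A_j'Y'\big)=\omega\,\langle\xi|\,V^\dagger A_j(W-W')+V^\dagger(A_j-A_j')W'+(V-V')^\dagger A_j'W'\,|\xi'\rangle. \tag{11}$$
Multiply by $\bar c_{ij}\langle\sqrt t\,\mathbf f|\sqrt t\,\mathbf f'\rangle$ and sum over $j$. Write $m_i=\sup\sum_j\|M_{ij}\|^2$.

For the first summand of (11), let
$$\mathbf d_j=t^{-1/2}\frac{d}{d\epsilon}\Big|_{\epsilon=0}\big|\sqrt t\,\mathbf f+\epsilon M_{ij}\big\rangle,$$
with $M_{ij}$ placed in the $j$th summand. Differentiating the overlap of coherent states shows that
$$\langle\mathbf d_j|\sqrt t\,\mathbf f'\rangle=\bar c_{ij}\langle\sqrt t\,\mathbf f|\sqrt t\,\mathbf f'\rangle .$$
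It also shows that the $\mathbf d_j$ are pairwise orthogonal, with norms $\|M_{ij}\|/\sqrt t$. The whole sum over $j$ is therefore one matrix element of $\omega(W-W')\otimes I$. Its left vector is $\sum_jA_jV\xi\otimes\mathbf d_j$, of norm at most $\sqrt{m_i/t}$, and its right vector is the unit vector $\xi'\otimes|\sqrt t\,\mathbf f'\rangle$. By (7) its price is at most $\omega K_Y\sqrt{m_i/t}$. The third summand is symmetric.

For the middle summand, use $\bar c_{ij}=\langle M_{ij},\mathbf f_j'\rangle$ in (7). Its price is $O(\omega\alpha\sqrt{m_ik})$. The contribution of $a_0(b_j-b_j')$ to $u_j$ is treated in the same way, since $b_j$ has cost $O(1)$. The known numbers $a_j$ cancel.

Use this with $i=1$ for $X$, and with $i=2$ for each $X_p$. By (10) and $\int_0^1t^{-1/2}dt=2$, the first two terms of (9) contribute
$$O\big(LK\sqrt m+S\sqrt k+\alpha L\sqrt{mk}\big)$$
to the price of (8).

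*Step 5: the last term of (9).* We have
$$\langle\xi|\xi'\rangle=\langle\mathcal U_j\xi|\,\mathcal U_j-\mathcal U_j'\,|\xi'\rangle+\langle\mathcal U_j\xi|\mathcal U_j'\xi'\rangle. \tag{12}$$
By the reproducing property, $\chi(u_j)(1-\chi(v_j))$ is an inner product of two bounded vectors, one for each input. It is nonzero only if $|z_j-z_j'|>1$.

In that case the projections of $\mathcal U_j\xi$ and $\mathcal U_j'\xi'$ onto their correct estimates are orthogonal. The remaining components have negligible norm, so the second summand of (12) contributes only to the negligible part of the price. For the first summand, (7) and $\sum_jw_j^4\le k$ give price $\tilde O(\alpha L\sqrt{mk})$.

Adding the prices and applying Lemma 9 completes the proof. ∎

### 3.5 Proof of Theorem 1

We implement one admission for a level-$i$ interval $I$. Put $\vartheta_j=\ln(k_ip_j/U_j)$. We must find every $j$ with $\vartheta_j\ge0$. Since $\sum_jp_j\le3$, all $\vartheta_j$ are at most $\ell$, except with negligible probability.

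Apply Lemma 7 to $I$, keep the encodings belonging to the steps in $J$, and scale them by $\eta/\tau_{i-1}$. They have the form required by Lemma 10, with
$$L=\tilde O(\beta^i),\qquad K=\tilde O(\Gamma),\qquad S=\tilde O(\alpha\sqrt{nT}).$$
For each integer $o\in[0,\ell]$, choose the known numbers in Lemma 10 so that $x_j+z_j$ equals $\vartheta_j-o$, up to the truncation error of Lemma 7. That error is less than $1/2$. Then
$$\operatorname{sech}^2(x_j+z_j)\le\min\{1,\,4e\,(k_ip_j/U_j)^2\}.$$
The right-hand sides are independent and have expectations at most $7k_ip_j$. By a Chernoff bound, the promise of Lemma 10 holds with $k=50k_i$, except with negligible probability.

Run Lemma 10 $\ell$ times for each $o$, preparing new states each time, and admit the union of the outputs. This set has size $\tilde O(k_i)$. Except with negligible probability it contains every required index. Since $\sqrt{k_i}=\tilde O(\beta^i)$ and $\beta^i\le\sqrt T$, the admission takes
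$$\tilde O\big(\alpha(\sqrt m+\sqrt n)N_i\big)$$
queries, including those of Lemma 7.

Level $i$ has $\beta T/N_i=\beta^{h-i+1}$ admissions. They create $\tilde O(\beta^{h+i})\le\tilde O(T)$ watchers, so Lemma 8 applies. The total number of queries is
$$\tilde O\big(\alpha(\sqrt m+\sqrt n)\beta T+\alpha T^{3/2}\big). \tag{13}$$

Each subroutine uses only guarantees about the run so far. A union bound over the first guarantee to fail gives failure probability $O(\ell^{-2})$. We abort if the budget (13) is exceeded.

By Lemmas 2 and 4, it suffices to take $\beta=\tilde O(\gamma^{1/(h-1)})$. Then
$$\beta T=\tilde O\big(\gamma^{2+3/(h-1)}\big),\qquad T^{3/2}=\tilde O\big(\gamma^{3+3/(h-1)}\big).$$
Choose $h\ge1+3/\delta$. The outputs involve only $A_1$ and constraints that have fired, of which there are $\tilde O(T)$. ∎

## 4 Lower bounds

We complement Theorem 1 with an application of Ambainis's adversary method [Amb02].

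**Theorem 11.** *Let $\varepsilon\le1/10$, $\alpha\ge2$ and $m,n\ge\varepsilon^{-2}$. The following hold in the quantum operator model, already for diagonal inputs with $R=r=1$.*

*(a) Producing the dual output requires $\Omega(\alpha\sqrt n/\varepsilon^2)$ queries.*

*(b) Producing a primal output described in terms of at most $N$ of the matrices $A_j$ requires $\Omega(\alpha\sqrt m/\varepsilon^2)-\tilde O(\alpha N/\varepsilon)$ queries.*

*Proof.* Let $k$ be the largest power of two at most $1/(9\varepsilon^2)$, and let $h_1,\dots,h_k$ be the rows of a $k\times k$ Hadamard matrix. Consider positions $l=(i,\sigma,a)\in[k]\times\{\pm1\}\times[w]$. For each $i$, exactly one position is marked, and $z_i$ denotes its sign. Put $c_l=3\varepsilon$ at marked positions and $c_l=-3\varepsilon$ elsewhere.

The vector $x^*=\frac{3\varepsilon}k\sum_iz_ih_i$ satisfies all the inequalities $\sigma\langle h_i,x\rangle\ge c_l$. It has $\|x^*\|_1\le3\varepsilon\sqrt k\le1$.

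*Two reductions.* Take $g=0$, and pad with zeros as needed.

For (a), index the diagonal by positions, with $w=\lfloor n/(2k)\rfloor$. Let $C=\operatorname{diag}(c_l)$. Besides $A_1$, use the $2k$ matrices $\pm\operatorname{diag}(\sigma h_i(e))$ for $e\in[k]$, with right-hand sides 0. The positive and negative parts of $x^*$ form an optimal dual solution of value 0. Any valid dual output has $y_1\le\varepsilon$, and gives a vector $x$ with $z_i\langle h_i,x\rangle\ge\varepsilon$. So it reveals $z$.

For (b), take $C=0$ and $w=\lfloor(m-2)/(2k)\rfloor$. Write the diagonal of $X$ as $(x^+,x^-)$ and put $x=x^+-x^-$. Impose $\operatorname{Tr}X=1$ by two inequalities, and impose
$$\tfrac12\big(c_l\operatorname{Tr}X-\sigma\langle h_i,x\rangle\big)\le0$$
for every position. This is feasible, using $x^*$. Any valid primal output has $z_i\langle h_i,x\rangle\ge3\varepsilon(1-\varepsilon)-2\varepsilon>0$. Each matrix in its description can be identified with $\tilde O(\alpha/\varepsilon)$ further queries, after which $z$ is known.

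*The cost of learning $z$.* Encode each diagonal entry by a $2\times2$ rotation. Changing $c_l$ changes the oracle by $O(\varepsilon/\alpha)$ on a subspace belonging to $l$, and these subspaces are orthogonal.

Relate two inputs if one is obtained from the other by moving one mark to a position with the same $i$ and the opposite sign. Each input has $kw$ neighbours. The sum of absolute overlaps between the algorithm's states on related inputs must fall by $\Omega(kw)$ per input.

If $a_l$ and $a_l'$ are the query amplitudes at $l$ for a related pair, one query changes their overlap by $O(\varepsilon/\alpha)\sum_la_la_l'$, summed over the two changed positions. When $l$ is marked in the first input, use $2a_la_l'\le a_l^2/\sqrt w+\sqrt w\,a_l'^2$. A marked position is changed by $w$ neighbours, and an unmarked one by at most one. So a query changes the sum by $O(\varepsilon\sqrt w/\alpha)$ per input.

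Learning $z$ therefore takes $\Omega(\alpha k\sqrt w/\varepsilon)$ queries. Substituting the two values of $w$ proves the theorem. ∎

## Appendix A: State conversion

*Proof of Lemma 9.* We follow the argument of Belovs and Yolcu [BY23] and keep track of the error term. Write $O$ for $O\otimes I$. Rescale so that $\|\mathbf a\|,\|\mathbf b\|\le\sqrt{\mathcal P}$ and both $\mathbf e$ and $\mathbf g$ are negligible.

The function $\langle\xi|\xi'\rangle-\langle\phi|\phi'\rangle$ is unchanged by exchanging the inputs and conjugating. Average its representation over this symmetry, and put
$$\mathbf c_\pm=\tfrac12(O\mathbf a\pm\mathbf b),\qquad \mathbf c=\mathbf c_+\oplus O\mathbf c_-,\qquad \mathbf e_\pm=\tfrac12(\mathbf e\pm\mathbf g).$$
Using $O^2=I$, we obtain
$$\langle\xi|\xi'\rangle+\langle\mathbf e_-|\mathbf e_-'\rangle+\langle O\mathbf c|O'\mathbf c'\rangle=\langle\phi|\phi'\rangle+\langle\mathbf e_+|\mathbf e_+'\rangle+\langle\mathbf c|\mathbf c'\rangle,\qquad \|\mathbf c\|^2\le\mathcal P .$$
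The two sides are Gram matrices. So, after enlarging the space, one input-independent unitary maps $\xi\oplus\mathbf e_-\oplus O\mathbf c$ to $\phi\oplus\mathbf e_+\oplus\mathbf c$ for every input.

For an integer $N$, consider the vector $N^{-1/2}\big[(\xi\oplus\mathbf e_-)^{\oplus N}\oplus\mathbf c\big]$. For $i=1,\dots,N$, query the last summand and then apply the unitary to the $i$th and last summands. The result is $N^{-1/2}\big[(\phi\oplus\mathbf e_+)^{\oplus N}\oplus\mathbf c\big]$.

Run the same circuit on $\xi$ tensored with a uniform superposition over $[N]$, and undo that superposition at the end. The output is within
$$2\sqrt{\mathcal P/N}+\|\mathbf e_+\|+\|\mathbf e_-\|$$
of $\phi$. A suitable $N=O(1+\mathcal P)$ makes this at most $0.01$. ∎
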